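# The computational price of covariate selection in semiparametric hazard regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider hazard regression models in which a known link is applied to the sum of a parametric part and a time-dependent nonparametric part, both of high dimension and with bounded $\ell_1$-norm. We determine how large a parametric coefficient must be for consistent selection. With unlimited computation the order is $(\log n/n)^{1/2}$, and the time-dependent effects need no smoothness. In polynomial time, with effects of smoothness $\alpha$, the order is $(\log n/n)^{2\alpha/(4\alpha+1)}$. We attain this order by convex programming and prove that it is optimal for every non-polynomial link, assuming the conjectured hardness of learning sparse parities with noise. In particular, selection and hazard ratio estimation in the Cox model with time-dependent effects have a statistical–computational gap at every finite smoothness.

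*Key words and phrases.* Balancing weights, computational lower bound, Cox model, sieve, time-varying coefficients.

## 1 Introduction

In the Cox model, covariates can be selected without estimating the infinite-dimensional parameter, because the partial likelihood eliminates it. This is no longer so when some effects change over time. The time-dependent effects are then usually fitted on a sieve, and the error of that fit competes with the coefficients that one hopes to detect.

In this paper we ask whether this loss is unavoidable. The conditional hazard function is

$$h(t,x,z)=\psi\big(\beta^Tx+f(t)^Tz\big),\tag{1.1}$$

where $\psi$ is a known link, $\beta\in\mathbb R^q$, and $f$ is an unknown function with values in $\mathbb R^p$. The object of interest is $I_0=\{j:\beta_j\ne0\}$. The identity link gives the model of McKeague and Sasieni (1994), and the exponential link that of Martinussen et al. (2002).

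Bunea and McKeague (2005) estimated $I_0$ consistently for fixed $p$ and $q$, and smoothness $1/2<\alpha\le1$. Their penalty is designed to dominate the approximation error of the sieve, and they argued that a requirement of this kind is intrinsic to semiparametric selection; see also Bunea (2004). They noted that only a few time-dependent effects could be accommodated.

Group penalties have since been developed for time-dependent effects in the Cox model (Yan and Huang, 2012), including models with growing $p$ (Honda and Härdle, 2014; Honda and Yabe, 2017). Debiased inference is available for sparse constant coefficients (Fang et al., 2017; Yu et al., 2021). These results give sufficient conditions for particular methods. The known limits of debiasing are information-theoretic, both in sparse regression (Cai and Guo, 2017) and with black-box nuisance estimators (Balakrishnan et al., 2023; Gu et al., 2026). Computational limits are known for other problems, such as sparse principal components (Berthet and Rigollet, 2013) and sparse prediction with ill-conditioned designs (Zhang et al., 2014).

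We show that in (1.1) the sieve error is a computational obstacle, although it is not a statistical one. Let the dimensions grow polynomially, let the standardized coefficients have bounded $\ell_1$-norm, and suppose that no $x$-covariate is nearly determined by the other covariates. Put

$$\lambda_n=\Big(\frac{\log n}{n}\Big)^{1/2},\qquad \delta_n=\Big(\frac{\log n}{n}\Big)^{2\alpha/(4\alpha+1)}.\tag{1.2}$$

Coefficients of order $\lambda_n$ can be selected even if $f$ is only measurable. A polynomial-time rule selects coefficients of order $\delta_n$, which is the squared error of a sieve estimator. Our main result is that no polynomial-time rule does better when $\psi$ is not a polynomial. This lower bound is conditional on a standard conjecture about noisy parities. It holds with orthonormal covariates, as soon as $p$ exceeds $n$ by a small power.

The upper bounds adapt the balancing weights of Athey et al. (2018), Hirshberg and Wager (2021) and Gu et al. (2026) to risk sets. The lower bound uses the correlation between a nonlinear function of a linear predictor and a parity, as do Klivans and Kothari (2014) and Goel et al. (2019) for agnostic learning. Here the model is correctly specified, so the failure times carry information about which covariates form the parity. The main work is to spread this information over many short episodes, each consistent with the smoothness of $f$, and to prove that an efficient algorithm cannot pool it.

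Sections 2.1 and 2.2 give the conditions and the selection rules, and Section 2.3 states their consistency. The lower bound is proved in Section 2.4. Section 3 treats the Cox model. The remaining proofs are in Section 4.

## 2 Covariate selection

### 2.1 Preliminaries

Write $W=(X,Z)$, $\theta(t)=(\beta,f(t))$ and $r(t,W)=\theta(t)^TW$. Let $W_{-j}$ be $W$ with $X_j$ removed. The survival time $T$ has conditional hazard $\psi(r(t,W))$ on $[0,1]$ and is independent of the censoring time $C$ given $W$. The data are $n$ independent copies of $W$ and of the processes

$$N(t)=1\{T\le t\wedge C\},\qquad Y(t)=1\{T\wedge C\ge t\},\qquad 0\le t\le1 .$$

Fix $a<b$, $B\ge\max(|a|,|b|)$, $L>0$, $0<\kappa\le3/4$ and $c_0>1$. We assume $p+q\le n^{c_0}$.

**CONDITIONS**

(A1) Almost surely, $a\le\beta^Tx+f(t)^TZ\le b$ for all $t$ and all $x\in[-1,1]^q$.

(A2) On $[a,b]$, the link is positive and has a positive Lipschitz derivative.

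(A3) $P(C\ge1\mid W)\ge\kappa$.

(A4) $E\operatorname{Var}(X_j\mid W_{-j})\ge\kappa$ for every $j\le q$.

(A5) $Z_1\equiv1$, and $|X_j|\le1$, $EZ_l^2\le1$, $|Z_l|\le1/\lambda_n$ for all $j,l$.

(A6) $f$ is measurable and $|\theta(t)|_1\le B$ for all $t$.

(A7) With $\ell=\lfloor\alpha\rfloor+1$, the $\ell$th differences in time satisfy

$$\int_0^{1-\ell y}E\{\Delta_y^\ell r(t,W)\}^2\,dt\le L^2y^{2\alpha},\qquad 0<y\le1/\ell .$$

Condition A7 places the linear predictor in a ball of the Besov space $B^\alpha_\infty(L^2)$. Condition A5 allows standardized indicators of rare traits. Condition A4 is an overlap assumption. Unlike its counterpart in Bunea and McKeague (2005), it conditions on the other $x$-covariates as well as on $Z$. No model is imposed on the covariate or censoring distributions.

For $\alpha>0$, let $\mathcal P_n(\alpha)$ be the class of laws satisfying A1–A7. Let $\mathcal P_n(0)$ be the class satisfying A1–A6. A rule $\hat I$ is *consistent at strength* $z_n$ on a class if $P(\hat I\ne I_0)\to0$ uniformly over those of its members for which $|\beta_j|\ge z_n$ for all $j\in I_0$.

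Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on the law. Statements about the running time of our rules assume that $\psi$ and $\psi'$ can be evaluated to any inverse polynomial accuracy in polynomial time.

### 2.2 Sieves and selection criterion

For $w\in\mathbb R^n$ and a function $F$ of the covariates, put

$$\langle w,F\rangle_t=n^{-1}\sum_{i=1}^nY_i(t)w_iF(W_i).$$

Let $m_0=\lceil2/\kappa\rceil$, and let $\mathcal X$ be the set of multiples of $1/m_0$ in $(-1,1)$. Set $\pi_0=\kappa e^{-\psi(b)}$ and $c_1=\pi_0^2\kappa/8$. A pair $(x,w)\in\mathcal X\times[-1,1]^n$ is *admissible* for covariate $j$ at time $t$ if

$$w_i(X_{ij}-x)\ge0\ \text{ for all }i,\qquad\langle w,X_j-x\rangle_t\ge c_1 .\tag{2.1}$$

Given a dictionary $\mathcal F_j(t,x)$ of functions of $W_{-j}$, choose an admissible pair $(x(t),w(t))$ that minimizes the imbalance

$$\sup_{F\in\mathcal F_j(t,x)}|\langle w,F\rangle_t|\tag{2.2}$$

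to within $1/n$. If there is no admissible pair, take $x(t)=0$ and $w(t)=0$. The selection rule is

$$\hat I=\{j:|S_j|>\tau_n\},\qquad S_j=n^{-1}\sum_{i=1}^n\int_0^1w_i(t)\,dN_i(t),\tag{2.3}$$

for a threshold $\tau_n$. We use two dictionaries. Below, $[y]_a^b$ is the point of $[a,b]$ nearest to $y$.

The *exhaustive rule* balances every hazard that is possible when $\beta_j=0$:

$$\mathcal F_j=\big\{\psi([\vartheta^TW]_a^b):\ |\vartheta|_1\le B,\ \vartheta_j=0\big\}.\tag{2.4}$$

It requires no estimate of $f$, but evaluating (2.2) is in general a nonconvex problem.

The *sieve rule* linearizes this dictionary around a pilot estimator computed from an independent sample. We split the data in half for this purpose and keep $n$ for the size of each half, which affects only constants. Divide $[0,1]$ into $K_n=\lceil\lambda_n^{-2/(4\alpha+1)}\rceil$ equal cells. Let $P_{J,m}$ be the Legendre polynomial of degree $m$ on cell $J$, with supremum norm one. The sieve $\mathcal S_n$ consists of the functions

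$$\vartheta(t)=\sum_{m<\ell}\vartheta_{J,m}P_{J,m}(t)\quad(t\in J),\qquad|\vartheta_{J,m}|_1\le(2m+1)B .$$

Let $\Psi(0)=0$ and $\Psi'(y)=\psi([y]_a^b)+[y]_{a-1}^{b+1}-[y]_a^b$. Let $\tilde W$ have components $W_l1\{|W_l|\le1/\delta_n\}$. The pilot $\hat\theta$ minimizes over $\mathcal S_n$, to within $1/n$, the contrast

$$\mathcal L_n(\vartheta)=n^{-1}\sum_{i=1}^n\Big\{\int_0^1Y_i(t)\Psi(\vartheta(t)^TW_i)\,dt-\int_0^1\vartheta(t)^T\tilde W_i\,dN_i(t)\Big\}.\tag{2.5}$$

This is a counting process version of the convex matching loss of Auer et al. (1996). Let $\hat r_j^x$ be $[\hat\theta(t)^TW]_a^b$ with $X_j$ replaced by $x$, and take

$$\mathcal F_j(t,x)=\{\psi(\hat r_j^x)-\psi'(\hat r_j^x)\hat r_j^x\}\cup\{\psi'(\hat r_j^x)W_l:\ l\ne j\}.\tag{2.6}$$

The contrast is convex, with a polynomially bounded Lipschitz constant. For each $x$, minimizing (2.2) is now a linear program, and the weights are needed only at the observed failure times. Hence the sieve rule runs in polynomial time.

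### 2.3 Consistency of the selection

**Theorem 1** *There are constants $C_1,C_2$ such that the following hold.*

1. *The exhaustive rule with $\tau_n=C_1\lambda_n$ is consistent at strength $C_2\lambda_n$ on $\mathcal P_n(0)$.*
2. *For $\alpha>0$, the sieve rule with $\tau_n=C_1\delta_n$ is consistent at strength $C_2\delta_n$ on $\mathcal P_n(\alpha)$.*
3. *If $q\ge n^\varepsilon$ for some $\varepsilon>0$, there is a $c'>0$ such that no rule is consistent at strength $c'\lambda_n$ on any $\mathcal P_n(\alpha)$.*

The proof is in Section 4.1. For the identity link, (2.6) does not involve the pilot and the linearization is exact. The same proof then gives strength $C_2\lambda_n$ on $\mathcal P_n(0)$ in polynomial time. We next show that for non-polynomial links the loss in part 2 cannot be avoided.

### 2.4 Limits of polynomial-time selection

For $S\subset\{1,\dots,d\}$ put $\chi_S(V)=\prod_{l\in S}V_l$. A *noisy parity example* is a pair $(V,y)\in\{-1,1\}^d\times\{-1,1\}$ with density $1+\gamma y\chi_S(V)$ relative to the uniform law. We use the following hypothesis.

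**(H)** For every $c>0$ there are $k\ge3$ and $\gamma\in(0,1/2]$ such that, for all large $d$, no Boolean circuit of size $d^c$ distinguishes between the following inputs with both error probabilities at most $1/3$: independent noisy parity examples with a common, uniformly random $k$-set $S$; and independent uniform examples.

The best known algorithms for this problem have an exponent that grows linearly with $k$ (see Valiant, 2015), and such growth is necessary for statistical query algorithms (Blum et al., 1994). Feldman et al. (2009) relate the problem to other open problems of learning theory. Hypothesis (H) asks only that the exponent be unbounded.

A rule has *complexity $n^c$* if, once its random bits and all the data except the signs of the $Z_{il}$ are fixed, a circuit of size $n^c$ computes from those signs whether $1\in\hat I$. Every randomized polynomial-time algorithm has complexity $n^c$ for some $c$.

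**Theorem 2** *Assume (H), and suppose that $\psi$ is not a polynomial on $[a,b]$. Let $\alpha\ge0$, $q\ge1$, and $p\ge n^{1+2\varepsilon}$ for some $\varepsilon\in(0,1/2]$. For integers $1\le s=s_n\le1/\delta_n$, put*

$$\rho_n=(s\log n/n)^{2\alpha/(2\alpha+1)} .$$

*For every $c$ there are constants $k$ and $c_2>0$ and, for all large $n$,*

- *a prior $\Pi_n$ on laws in $\mathcal P_n(\alpha)$ with $\beta=0$,*
- *a law $P^*\in\mathcal P_n(\alpha)$ with $I_0=\{1\}$ and $|\beta_1|\ge c_2\rho_n$,*

*such that every rule of complexity $n^c$ satisfies*

$$\int P(1\in\hat I)\,d\Pi_n(P)-P^*(1\in\hat I)\to0 .\tag{2.7}$$

*Under all these laws, $EWW^T$ is the identity, $f(t)$ has at most $ks+1$ nonzero components at each $t$, and $C\equiv1$.*

By (2.7), the largest probability of a selection error is at least $1/2-o(1)$. The choice $s=\lfloor1/\delta_n\rfloor$ gives $\rho_n\asymp\delta_n$, and therefore the following.

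**Corollary 1** *Under the assumptions of Theorem 2, no polynomial-time rule is consistent on $\mathcal P_n(\alpha)$ at a strength that is $o(\delta_n)$. For $\alpha>0$ the sieve rule is thus rate optimal among polynomial-time rules. For $\alpha=0$, no polynomial-time rule is consistent at any strength tending to zero.*

We first describe the idea of the proof. A latent sign $U$ is correlated with $X_1$ and with many parities of the $z$-covariates. During a short episode, the $k$ covariates of one parity enter the predictor. Since $\psi$ is not a polynomial, the hazard then has a component proportional to that parity, so its mean depends on $U$. A succession of episodes imitates a constant effect of $X_1$. The parities cannot be found efficiently from the covariates, and each episode produces too few failures to reveal its own. Lemmas 3 and 4 of Section 4.3 make these two statements precise.

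**Proof of Theorem 2** We may assume $c\ge3$. Take $k$ and $\gamma$ from Lemma 3.

**1. Constants and schedules.** A continuous function whose $k$th differences vanish for all small steps is a polynomial. Hence there are $u_0$ and an arbitrarily small $\omega>0$ such that

$$[u_0-k\omega,u_0+k\omega]\subset(a,b),\qquad\Delta^k_{2\omega}\psi(u_0-k\omega)\ne0 .$$

Fix them, with $k\omega$ small enough for Lemma 4.

If $\alpha\le1/2$, let $\varphi=1_{[0,1)}$. Otherwise let $\varphi$ be a $C^\infty$ function with values in $[0,1]$ and support in $(0,1)$. With independent uniform signs $V_1,\dots,V_k$, put

$$\phi_0(y)=E\psi\Big(u_0+\omega\varphi(y)\sum_lV_l\Big)-\psi(u_0),\qquad
\phi_1(y)=E\Big[V_1\cdots V_k\,\psi\Big(u_0+\omega\varphi(y)\sum_lV_l\Big)\Big].$$

Both functions vanish outside $[0,1)$. Where $\varphi=1$ we have $\phi_1=2^{-k}\Delta^k_{2\omega}\psi(u_0-k\omega)$. Taking $\varphi=1$ on enough of the interval therefore gives $\int\phi_1\ne0$.

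Let $c_*>0$ be a small constant, chosen last. Write $\rho=\rho_n$ and set

$$K=\lceil(s\lambda_n^2)^{-1/(2\alpha+1)}\rceil,\quad\eta=c_*\rho,\quad\sigma^2=\eta/s,\quad d=\lceil n^\varepsilon\rceil,\quad M=\lceil sKn^\varepsilon\rceil .$$

Then

$$\rho\asymp K^{-2\alpha}\asymp sK\lambda_n^2,\qquad\rho\le\delta_n,\qquad s\rho\le1,\qquad K\ge\lambda_n^{-2/(4\alpha+1)} .\tag{2.8}$$

In particular $s^2K\lesssim n/\log n$. Thus $1+sMd\le p$ and $s(K+1)\le n$ for large $n$.

A *schedule* is a collection of disjoint *episodes* $[t_\nu,t_\nu+1/K)$. For $\alpha\le1/2$, the $t_\nu$ are the multiples of $1/K$. For $\alpha>1/2$, they are those points of a Poisson process of rate $K$ on $\mathbb R$ that have no other point within distance $1/K$. We keep the episodes that meet $[0,1]$, of which there are at most $K+1$.

For $i=0,1$ and $t\in[0,1]$, put $\Phi_i(t)=\sum_\nu\phi_i(K(t-t_\nu))$. In the first case $\Phi_i(t)$ equals the constant $\bar\phi_i=\int\phi_i$. In the second it has constant mean $\bar\phi_i=e^{-2}\int\phi_i$. In both cases $\bar\phi_1\ne0$.

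**2. The laws.** Let $U$ be a uniform sign, and let $X_1=U$ with probability $3/4$ and $X_1=-U$ otherwise. Given $U$, the variable $X_1$ is independent of everything else. Let the stratum $G$ be uniform on $\{1,\dots,s\}$ and independent of $U$.

Let $Q$ be the law of $AV$, where $A$ is Bernoulli$(\eta)$ and $V$ is independent and uniform on $\{-1,1\}^d$. Each individual has $M$ *blocks* $D_1,\dots,D_M$ in the support of $Q$. The $z$-covariates are the constant and

$$Z_{g,m,l}=\sigma^{-1}1\{G=g\}D_{m,l},\qquad g\le s,\ m\le M,\ l\le d .$$

All remaining components of $X$ and $Z$ are independent uniform signs, and $C\equiv1$.

*The alternative.* Put $h_0=\psi(u_0)+\eta\bar\phi_0$ and $h_1=\eta\gamma\bar\phi_1/6$. Under $P^*$, the blocks are i.i.d. with law $Q$ and independent of all else, and $T$ has conditional survival function $e^{-h_0t}\{\cosh(h_1t)-2U\sinh(h_1t)\}$. The corresponding hazard is

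$$h_U^*(t)=h_0+\eta\bar\phi_1\gamma_U(t),\qquad\gamma_U(t)=\frac\gamma6\cdot\frac{2U-\tanh(h_1t)}{1-2U\tanh(h_1t)} .\tag{2.9}$$

For small $c_*$ this is bounded away from zero, and on $[-1,1]$ the function $\gamma_U$ is uniformly Lipschitz with $|\gamma_U|\le\gamma/2$.

Since $E(U\mid W)=X_1/2$, the survival function given $W$ is exactly $e^{-(h_0+h_1X_1)t}$. So (1.1) holds with a constant intercept and

$$\beta_1=\tfrac12\{\psi^{-1}(h_0+h_1)-\psi^{-1}(h_0-h_1)\},\qquad|\beta_1|\asymp\eta .$$

*The null prior.* Independently for each stratum, draw a schedule, a uniformly random injection $\nu\mapsto m_\nu$ of its episodes into $\{1,\dots,M\}$, and independent uniform $k$-sets $S_\nu\subset\{1,\dots,d\}$. These choices are common to all individuals in the stratum.

Given $U$ and $G$, the blocks are independent. Block $D_{m_\nu}$ has density $1+\gamma_U(t_\nu)\chi_{S_\nu}$ relative to $Q$, and unused blocks have law $Q$. The conditional hazard is $\psi(r)$, where

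$$r(t,W)=u_0+\omega\sum_\nu\varphi(K(t-t_\nu))\sum_{l\in S_\nu}D_{m_\nu,l}\tag{2.10}$$

and the sum runs over the episodes of stratum $G$.

**3. Verification of the conditions.** The predictor (2.10) has $\beta=0$ and lies in $[a,b]$. At any time it involves the intercept and at most $ks$ other covariates, each with coefficient at most $\sigma\omega$. Since $s\sigma=(s\eta)^{1/2}\le1$, we have $|f(t)|_1\le|u_0|+k\omega\le B$.

Condition A4 follows from $\operatorname{Var}(X_1\mid U)=3/4$. Condition A5 holds because $\sigma^2\asymp c_*K\lambda_n^2\ge\lambda_n^2$ for large $n$. As $k\ge3$, the parities affect no conditional moment of order one or two of the blocks, so $EWW^T$ is the identity.

For A7, note that $\Delta^\ell_yr(t,W)$ is bounded, and is nonzero with probability at most $(\ell+1)\eta$. If $\alpha\le1/2$, it vanishes outside a set of times of measure at most $1\wedge Ky$. If $\alpha>1/2$, it is $O((1\wedge Ky)^\ell)$. In either case the integral in A7 is $\lesssim\eta(Ky)^{2\alpha}\lesssim c_*y^{2\alpha}$, with constants not depending on $c_*$. Thus the null laws belong to $\mathcal P_n(\alpha)$ for small $c_*$. So does $P^*$, whose predictor is constant in time.

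It remains to prove (2.7). Generate $T$ as the first point of a Poisson process with intensity $\psi(r(t,W))$. Let the *clock* $\xi_\nu$ be the first point of this process in the part of episode $\nu$ that lies in $[0,1]$, with $\xi_\nu=\infty$ if there is none.

Given $U$, $G$ and the choices made by the prior, the pairs $(D_{m_\nu},\xi_\nu)$ are independent. They are also independent of the unused blocks and of the points outside the episodes. By Lemma 4, each pair has density

$$1+\gamma_U(t_\nu)\chi_{S_\nu}(D)+\zeta_\nu(D,\xi)\tag{2.11}$$

relative to $Q\otimes\mu_\nu$. Here $\mu_\nu$ depends on $U$ and $t_\nu$, but not on $m_\nu$ or $S_\nu$. The function $\zeta_\nu$ has mean zero in each argument, and

$$|\zeta_\nu|\le\tfrac12,\qquad\int\zeta_\nu^2\,d(Q\otimes\mu_\nu)\le v:=C_3\eta/K .$$

By (2.8) we can take $c_*$ so small that

$$e^{2nv/s}\le n^{\varepsilon/2},\qquad v(K+1)\le1 .\tag{2.12}$$

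In the next two steps we condition on the schedules and remove, in turn, the second and third terms of (2.11).

**4. Removing the parities.** Delete the second term of (2.11) one episode at a time, simultaneously for all individuals in its stratum. This is a hybrid argument in the sense of Goldwasser and Micali (1984). Consider one deletion and write $S=S_\nu$. The densities before and after it are

$$\tfrac12\{1+2\gamma_U(t_\nu)\chi_S\}+\tfrac12\{1+2\zeta_\nu\}\qquad\text{and}\qquad\tfrac12\cdot1+\tfrac12\{1+2\zeta_\nu\}.$$

Both are mixtures of probability densities. Toss a fair coin for each individual in the stratum, with heads selecting the first component. On heads, write the block as $AV$. Then $V$ is independent of $A$ and of the clock. It has density $1+2\gamma_U(t_\nu)\chi_S$ before the deletion and is uniform after it.

Let $\mathcal R$ comprise all random variables other than $S$ and these vectors $V$. It includes the other choices of the prior, the coins, the clocks and the random bits of the rule. The law of $(S,\mathcal R)$ is unchanged by the deletion. It has density

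$$\Lambda=\prod_{i:\ \text{tails}}\{1+2\zeta_\nu(D_{i,m_\nu},\xi_{i\nu})\}$$

relative to the law $\tilde P$ in which the pairs of the individuals with tails are drawn from $Q\otimes\mu_\nu$. Under $\tilde P$, the variables $S$ and $\mathcal R$ are independent. Each individual contributes a factor to $\Lambda$ with probability $1/(2s)$, so

$$\tilde E\Lambda^2\le\{1+4v/(2s)\}^n\le n^{\varepsilon/2}.$$

Given $\mathcal R$, the indicator of $1\in\hat I$ is computed from the vectors $V$ by a circuit of size $n^c$ that does not depend on $S$. Let $\operatorname{adv}(S,\mathcal R)$ be the change in its conditional mean caused by the deletion. Lemma 3, applied for each value of $\mathcal R$, gives $\tilde E\operatorname{adv}^2\le n^{-6}$. By the Cauchy–Schwarz inequality, the probability that $1\in\hat I$ changes by

$$|\tilde E(\Lambda\operatorname{adv})|\le n^{\varepsilon/4-3}.$$

There are at most $n$ deletions, so the total change tends to zero.

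**5. Separating blocks from clocks.** Let $P'$ be the law obtained by deleting every $\zeta_\nu$ as well. It does not depend on the injections or on the sets $S_\nu$. Relative to $P'$, one individual now has density $\prod_\nu\{1+\zeta_\nu(D_{m_\nu},\xi_\nu)\}$. We bound the second moment of the likelihood ratio of the sample, mixed over the injections and the sets.

Take two independent draws $(m,S)$ and $(m',S')$. Given $U$ and $G=g$, expand

$$E_{P'}\prod_\nu\{1+\zeta_\nu(D_{m_\nu},\xi_\nu)\}\prod_\nu\{1+\zeta'_\nu(D_{m'_\nu},\xi_\nu)\}\tag{2.13}$$

into terms indexed by two sets of episodes $\mathcal A,\mathcal A'$. Integration over the clocks shows that a term vanishes unless $\mathcal A=\mathcal A'$. Integration over the blocks shows that it then vanishes unless $m(\mathcal A)=m'(\mathcal A)$.

The directed graph with edges $m_\nu\to m'_\nu$ is a disjoint union of paths and cycles, counting loops as cycles. The condition $m(\mathcal A)=m'(\mathcal A)$ says that $\mathcal A$ is a union of cycles. The corresponding term is at most $v^{|\mathcal A|}$, by the Cauchy–Schwarz inequality. If the graph of stratum $g$ has $o_g$ cycles, (2.13) is therefore at most $(1+v)^{o_g}\le1+2vo_g$, by (2.12).

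Fix $m$ and reveal the $m'_\nu$ successively. At each stage at most one value closes a cycle, and its conditional probability is at most $1/(M-K)$. The required second moment is thus at most

$$E\Big(1+\frac{2v}s\sum_go_g\Big)^n\le\prod_gE\,n^{\varepsilon o_g/2}\le\Big(1+\frac{n^{\varepsilon/2}}{M-K}\Big)^{s(K+1)}\to1 .$$

Hence the total variation distance to a sample from $P'$ tends to zero, uniformly in the schedules.

**6. Comparison with the alternative.** The laws $P'$ and $P^*$ differ only in the hazard given $(U,G)$. By Lemma 4 and (2.9), this hazard under $P'$ is $h_U^*+R$, where

$$R(t)=\eta\big\{\Phi_0(t)-\bar\phi_0+\gamma_U(t)(\Phi_1(t)-\bar\phi_1)\big\}+O(\eta/K).\tag{2.14}$$

We now mix over the schedules and again use second moments. Let $R$ and $R'$ correspond to two independent schedules for stratum $g$. Direct integration shows that, given $G=g$, the two likelihood ratios of one individual have inner product $1+H_g$ under $P^*$, where

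$$H_g=E_U\int_0^1\frac{R(t)R'(t)}{h_U^*(t)}\exp\Big\{-\int_0^t(h_U^*+R+R')\Big\}dt .$$

The second moment of the mixed likelihood ratio is at most $E\exp\{(n/s)\sum_gH_g\}$.

If $\alpha\le1/2$, then $R=O(\eta/K)$. The exponent is $O(n\eta^2/K^2)=O(\log n/K)$, which tends to zero by (2.8).

Suppose $\alpha>1/2$. Then $|R|\lesssim\eta$, and $|ER(t)|\lesssim\eta/K$ for each value of $U$. Moreover, $R(t)$ depends only on the points of the schedule's Poisson process within $2/K$ of $t$. Define $\tilde H_g$ by omitting $R+R'$ from the exponential in $H_g$. Since $R(t)$ and $R(t')$ are independent for $|t-t'|>4/K$,

$$|H_g-\tilde H_g|\lesssim\eta^3,\qquad|\tilde H_g|\lesssim\eta^2,\qquad|E\tilde H_g|\lesssim\eta^2/K^2,\qquad E\tilde H_g^2\lesssim\eta^4/K .$$

By (2.8), $n\eta^2/s\lesssim K^{1-2\alpha}\log n\to0$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ and independence across strata give

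$$\log E\exp\Big\{\frac ns\sum_gH_g\Big\}\lesssim n\eta^3+\frac{n\eta^2}{K^2}+\frac{n^2\eta^4}{sK}\lesssim n\delta_n^3\log n+\frac{\log n}K .$$

This tends to zero, because $6\alpha/(4\alpha+1)>1$.

In both cases the mixture approaches a sample from $P^*$ in total variation. Steps 4–6 together give (2.7). ∎

We leave open the polynomial-time threshold for polynomial links of degree two or more.

## 3 Example

Let $\psi=\exp$, so that $\beta_j$ is a log hazard ratio. The weights of Section 2.2 also give an estimator. Define

$$S_j(y)=n^{-1}\sum_{i=1}^n\int_0^1w_i(t)e^{-y(X_{ij}-x(t))}\,dN_i(t),$$

which is nonincreasing in $y$ by (2.1). Let $\hat\beta_j$ be the largest $y\in[-B,B]$ with $S_j(y)\ge0$, or $-B$ if there is none. It can be computed by bisection.

**Corollary 2** *Let $\psi=\exp$ and $\alpha>0$.*

1. *With probability tending to one, uniformly over the class, $\max_j|\hat\beta_j-\beta_j|\lesssim\lambda_n$ for the exhaustive weights on $\mathcal P_n(0)$, and $\max_j|\hat\beta_j-\beta_j|\lesssim\delta_n$ for the sieve weights on $\mathcal P_n(\alpha)$.*
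2. *Under the assumptions of Theorem 2, for every polynomial-time estimator $\tilde\beta_1$ there is a $c_3>0$ such that*
$$\liminf_n\sup_{P\in\mathcal P_n(\alpha)}P(|\tilde\beta_1-\beta_1|\ge c_3\delta_n)\ge1/2 .$$

For $\alpha=1$ the two rates are $(\log n/n)^{1/2}$ and $(\log n/n)^{2/5}$. In general, ignoring logarithms, a log hazard ratio of size $z$ can be detected with $z^{-2}$ individuals, whereas polynomial-time detection requires $z^{-2-1/(2\alpha)}$ in the worst case.

Theorem 2 also covers sparser models. By (2.8), $\rho_n\asymp sK\log n/n$. This has the form of the penalty per covariate of Bunea and McKeague (2005), with $p$ replaced by the order $s$ of the number of simultaneously active effects. Here it is a lower bound on the detectable size of $|\beta_1|$. Polynomial-time selection at strength of order $\lambda_n$ therefore requires $sK\lesssim(n/\log n)^{1/2}$. Up to logarithms, this is the familiar requirement that the nuisance error $\rho_n^{1/2}$ be at most $n^{-1/4}$. The exhaustive rule is free of this requirement.

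When $s=1$, the factor $\sigma^{-1}$ can be omitted from the covariates without violating A1–A7, and steps 4–6 are unaffected. The lower bound $(\log n/n)^{2\alpha/(2\alpha+1)}$ then holds with all covariates in $\{-1,0,1\}$ and a bounded number of active effects at each time. It exceeds $\lambda_n$ in order exactly when $\alpha<1/2$.

## 4 Proofs

We use the filtration generated by the covariates, the pilot sample and the observed histories. The counting process $N_i$ has intensity $Y_i(t)\psi(r(t,W_i))$ (Andersen et al., 1993). The pairs $(x(t),w(t))$ are chosen as measurable functions of time, the risk set, the covariates and the pilot, so they are predictable. "With high probability" means with probability tending to one uniformly over the class.

### 4.1 Proof of Theorem 1

Lemma 1 shows that well-balanced weights exist. Lemma 2 controls the pilot.

**Lemma 1** *For either dictionary, with high probability, admissible pairs exist for all $j$ and $t$, and the imbalances (2.2) of the chosen pairs have integrals over $[0,1]$ that are $O(\lambda_n)$, uniformly in $j$.*

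**Proof** Fix $j$, and let $X_j'$ be a conditionally independent copy of $X_j$ given $W_{-j}$. For $x\in\mathcal X$ put

$$w^x(W)=1\{X_j>x\}P(X_j<x\mid W_{-j})-1\{X_j<x\}P(X_j>x\mid W_{-j}).$$

Then $|w^x|\le1$, $(X_j-x)w^x\ge0$ and $E(w^x\mid W_{-j})=0$. Also

$$E\{(X_j-x)w^x\}=E\big[(X_j-X_j')1\{X_j'<x<X_j\}\big].$$

An open subinterval of $(-1,1)$ of length $y$ contains at least $m_0y-1$ points of $\mathcal X$. By A4, the sum of the last display over $\mathcal X$ is at least

$$m_0E(X_j-X_j')_+^2-E(X_j-X_j')_+\ge m_0\kappa-1\ge m_0\kappa/2 .$$

Some $x^*\in\mathcal X$ therefore contributes at least $\kappa/4$.

Let $\pi(t,W)=E(Y(t)\mid W)$, which lies in $[\pi_0,1]$, and put $w_i^*(t)=\pi_0w^{x^*}(W_i)/\pi(t,W_i)$. For all $t$,

$$\langle w^*(t),X_j-x^*\rangle_t\ge\frac{\pi_0}n\sum_iY_i(1)(X_{ij}-x^*)w^{x^*}(W_i).$$

The right side has mean at least $2c_1$. By Hoeffding's inequality, $(x^*,w^*(t))$ is admissible for all $j$ and $t$ with high probability. It remains to bound its imbalance. Let $\mathcal I(t)$ be the maximum of that imbalance over $j$.

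Condition on the pilot. For any function $F$ of $W_{-j}$, the summands of $\langle w^*(t),F\rangle_t$ are i.i.d. with mean zero. For $F$ in (2.6) they have variance $O(1)$ and size $O(1/\lambda_n)$. Bernstein's inequality and a union bound give, for a large constant $C_4$ and each $t$,

$$P(\mathcal I(t)>C_4\lambda_n)\le n^{-2}.\tag{4.1}$$

For (2.4), use symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). With independent uniform signs $\epsilon_i$, the expected imbalance is at most a constant times

$$n^{-1/2}+B\,E\max_l\Big|n^{-1}\sum_i\epsilon_iW_{il}\Big|\lesssim\lambda_n,\tag{4.2}$$

where the last step is Bernstein's inequality. The functions in (2.4) are bounded, so the bounded differences inequality and a union bound over $j$ again give (4.1).

In both cases $\mathcal I(t)\lesssim1/\lambda_n$ always. Hence $E\int_0^1(\mathcal I(t)-C_4\lambda_n)_+dt\lesssim n^{-2}/\lambda_n=o(\lambda_n)$, and Markov's inequality completes the proof. ∎

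**Lemma 2** *Let $\alpha>0$ and $\mathcal E(t,W)=1\wedge\{(\hat\theta(t)-\theta(t))^TW\}^2$. With high probability, $\int_0^1E_W\mathcal E(t,W)\,dt\lesssim\delta_n$, where $E_W$ integrates over an independent copy of $W$.*

**Proof** Put

$$\mathcal L(\vartheta)=E\int_0^1Y\{\Psi(\vartheta^TW)-\psi(r)\,\vartheta^TW\}\,dt .$$

The function $\Psi'$ is bounded, nondecreasing and Lipschitz, and its slope on $[a-1,b+1]$ is bounded away from zero. Thus, for $r\in[a,b]$ and real $y$,

$$1\wedge(y-r)^2\lesssim\Psi(y)-\Psi(r)-\psi(r)(y-r)\lesssim(y-r)^2 .\tag{4.3}$$

As $\pi\ge\pi_0$, it suffices to show that $\mathcal L(\hat\theta)-\mathcal L(\theta)\lesssim\delta_n$.

Let $\bar\theta$ be the $L^2$-projection of $\theta$ onto the piecewise polynomials of degree less than $\ell$. By A6 it belongs to $\mathcal S_n$. Whitney's inequality, in its averaged form (DeVore and Lorentz, 1993, Chapter 6, Sections 4 and 5), bounds the squared $L^2(J)$-distance of a function $F$ from the polynomials of degree less than $\ell$ by a constant times

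$$|J|^{-1}\int_0^{|J|/\ell}\int_{\{t:\ t,\,t+\ell y\in J\}}|\Delta_y^\ell F(t)|^2\,dt\,dy .$$

Apply this to $r(\cdot,W)$, sum over the cells and take expectations. By A7 and (4.3),

$$\mathcal L(\bar\theta)-\mathcal L(\theta)\lesssim K_n^{-2\alpha}\le\delta_n .\tag{4.4}$$

We next bound $\sup_{\mathcal S_n}|\mathcal L_n-\mathcal L|$. On the sieve, $|\vartheta(t)|_1\le\ell^2B$. Applying the argument of (4.2) at each $t$ shows that the term containing $\Psi$ has expected uniform deviation $O(\lambda_n)=o(\delta_n)$.

The other term is linear in the coefficients $\vartheta_{J,m}$. The variable $\tilde W_l\int_JP_{J,m}\,dN$ is bounded by $1/\delta_n$ and has second moment at most $\psi(b)/K_n$. Truncation changes its mean by at most $\psi(b)\delta_n/K_n$, since $EW_l^2\le1$. By Bernstein's inequality, with high probability all the sample means are within a constant times

$$\frac{\lambda_n}{\sqrt{K_n}}+\frac{\lambda_n^2}{\delta_n}+\frac{\delta_n}{K_n}\asymp\frac{\delta_n}{K_n}$$

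of the untruncated expectations. The coefficients have total $\ell_1$-norm $O(K_n)$, so $\sup_{\mathcal S_n}|\mathcal L_n-\mathcal L|\lesssim\delta_n$. The result follows from (4.4) and the definition of $\hat\theta$. ∎

**Proof of Theorem 1** Let $r_j^x$ be $r$ with $X_j$ replaced by $x$. By A1 it lies in $[a,b]$. Moving $\beta_jx$ into the intercept shows that $r_j^x=\vartheta^TW$ with $\vartheta_j=0$ and $|\vartheta|_1\le B$. On the event of Lemma 1, the mean value theorem and (2.1) give

$$S_j=\mathcal M_j+\mathcal B_j+\beta_j\mathcal J_j,\qquad\mathcal B_j=\int_0^1\big\langle w(t),\psi(r_j^{x(t)})\big\rangle_t\,dt,\qquad\mathcal J_j\ge c_1\min_{[a,b]}\psi' .\tag{4.5}$$

Here $\mathcal M_j$ is the terminal value of a martingale with jumps at most $1/n$ and predictable variation at most $\psi(b)/n$. Bernstein's inequality for martingales (van de Geer, 1995, Lemma 2.1) gives

$$P(|\mathcal M_j|\ge y)\le2\exp\{-ny^2/(2\psi(b)+2y)\}.$$

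Hence $\max_j|\mathcal M_j|\lesssim\lambda_n$ with high probability.

For the exhaustive rule, $\psi(r_j^x)$ belongs to the dictionary, so $\max_j|\mathcal B_j|\lesssim\lambda_n$ by Lemma 1. Part 1 follows from (4.5) on taking first $C_1$ and then $C_2$ large.

For the sieve rule, A2 gives

$$\psi(r_j^x)=\{\psi(\hat r_j^x)-\psi'(\hat r_j^x)\hat r_j^x\}+\psi'(\hat r_j^x)r_j^x+O\big((\hat r_j^x-r_j^x)^2\big).$$

The first two terms form a combination of the functions (2.6) with coefficients of $\ell_1$-norm at most $1+B$. They contribute $O(\lambda_n)$ to $\mathcal B_j$. For the remainder,

$$(\hat r_j^x-r_j^x)^2\lesssim\mathcal E(t,W)+(\hat\theta_j(t)-\beta_j)^2 .$$

Let $W'$ be $W$ with $X_j$ replaced by $X_j'$. The variable $(\hat\theta_j(t)-\beta_j)(X_j-X_j')$ is bounded and equals $(\hat\theta(t)-\theta(t))^T(W-W')$. Its square is therefore $\lesssim\mathcal E(t,W)+\mathcal E(t,W')$. Taking expectations and using A4 gives $(\hat\theta_j(t)-\beta_j)^2\lesssim E_W\mathcal E(t,W)$. Consequently

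$$\max_j|\mathcal B_j|\lesssim\lambda_n+n^{-1}\sum_i\int_0^1\mathcal E(t,W_i)\,dt+\int_0^1E_W\mathcal E(t,W)\,dt .$$

By Lemma 2 and Hoeffding's inequality, this is $O(\delta_n)$ with high probability. Part 2 follows from (4.5).

For part 3, let the nonconstant covariates be independent uniform signs, and let $C\equiv1$. Consider the $q$ hazards $\psi((a+b)/2+c'\lambda_nX_j)$. The corresponding laws belong to every $\mathcal P_n(\alpha)$ for large $n$. The Kullback–Leibler divergence between any two of the samples is $O(c'^2\log n)$. For small $c'$ this is less than $\frac12\log q$, and Fano's inequality bounds the largest error probability away from zero. ∎

### 4.2 Proof of Corollary 2

For $0<z\le1$, the compensator of $S_j(\beta_j\mp z)$ is

$$\int_0^1\big\langle w(t),\exp\{r_j^{x(t)}\pm z(X_j-x(t))\}\big\rangle_t\,dt .$$

On the event of Lemma 1 it equals $\mathcal B_j\pm z\mathcal J_j^\pm$, where $\mathcal J_j^\pm\ge c_1e^{a-2}$ by (2.1). The martingale parts have bounded integrands, so with high probability they are $O(\lambda_n)$, uniformly in $j$.

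Take $z$ to be a large multiple of $\lambda_n$ or $\delta_n$, according to the weights used. The bounds on $\mathcal B_j$ give $S_j(\beta_j-z)>0>S_j(\beta_j+z)$ for all $j$, and part 1 follows by monotonicity.

For part 2, apply Theorem 2 with $s=\lfloor1/\delta_n\rfloor$ to the rule that selects the first covariate when $|\tilde\beta_1|$ exceeds a threshold between $c_2\rho_n/3$ and $2c_2\rho_n/3$. The threshold can be written with $O(\log n)$ digits, so the exponent in the complexity of this rule does not depend on $c_2$. ∎

### 4.3 Lemmas for Theorem 2

The first lemma uses the double-run argument of Dodis and Yu (2013).

**Lemma 3** *Assume (H), and let $d=\lceil n^\varepsilon\rceil$ and $c\ge3$. There are $k\ge3$ and $\gamma\in(0,1/2]$ such that the following holds for all large $n$. Let $n'\le n$ and $\gamma_1,\dots,\gamma_{n'}\in[-\gamma,\gamma]$. Let $\mathsf C$ be a circuit of size $n^c$ whose input is $n'$ rows in $\{-1,1\}^d$. Let $\operatorname{adv}(S)$ be its acceptance probability on independent rows with densities $1+\gamma_i\chi_S$, minus its acceptance probability on uniform rows. Then, for a uniformly random $k$-set $S$,*

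$$E\operatorname{adv}(S)^2\le n^{-6}.$$

**Proof** Take $k$ and $\gamma$ from (H) with exponent $(c+14)/\varepsilon$. Suppose that the conclusion fails for infinitely many $n$. We construct a circuit that contradicts (H).

To make row $i$, draw a sign with mean $\gamma_i/\gamma$, and take $V$ from the first of $n$ fresh examples whose label equals that sign. The search fails with probability $2^{-n}$, which is negligible over polynomially many rows. Noisy parity examples yield a row with density $1+\gamma_i\chi_S$. Uniform examples yield a uniform row.

A *trial* applies one fresh random permutation to the coordinates of its examples and makes two independent arrays $\mathbf V_1,\mathbf V_2$ in this way. It draws two independent uniform arrays $\mathbf V_1',\mathbf V_2'$ and returns

$$\{\mathsf C(\mathbf V_1)-\mathsf C(\mathbf V_1')\}\{\mathsf C(\mathbf V_2)-\mathsf C(\mathbf V_2')\}.$$

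For uniform examples the mean is zero. For noisy parity examples it is $E\operatorname{adv}(S)^2>n^{-6}$, whatever the hidden set, because of the permutation.

Compare the average of $n^{13}$ independent trials with $n^{-6}/2$. By Hoeffding's inequality, the sum of the two error probabilities tends to zero. By averaging, this remains true for some fixed value of all the auxiliary random choices. The resulting circuit has size $O(n^{c+13})$, which is less than $d^{(c+14)/\varepsilon}$ for large $n$. This contradicts (H). ∎

**Lemma 4** *Let $k\omega$ be sufficiently small, depending only on $\psi$. Fix $U$ and an episode $\nu$, and put $\gamma_\nu=\gamma_U(t_\nu)$.*

(i) *The law $\mu_\nu$ of the clock does not depend on $m_\nu$ or $S_\nu$. During the episode its hazard is*

$$\psi(u_0)+\eta\,(\phi_0+\gamma_\nu\phi_1)(K(t-t_\nu))+O(\eta/K).$$

(ii) *The pair $(D_{m_\nu},\xi_\nu)$ has density (2.11), where $|\zeta_\nu|\le1/2$,*

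$$\int\zeta_\nu\,dQ=\int\zeta_\nu\,d\mu_\nu=0,\qquad\int\zeta_\nu^2\,d(Q\otimes\mu_\nu)\le C_3\eta/K,$$

*and $C_3$ does not depend on $c_*$.*

**Proof** (i) The first assertion follows by symmetry. During the episode, let $\dot h(t,D)=\psi(r)-\psi(u_0)$, which depends only on $t$ and the block $D=D_{m_\nu}$. It is $O(k\omega)$ and vanishes when $D=0$. The hazard of the clock is

$$\psi(u_0)+\frac{E\big[\dot h(t,D)\,e^{-\int\dot h}\big]}{E\,e^{-\int\dot h}},$$

where the integrals run from $t_\nu\vee0$ to $t$. The exponentials are $1+O(1/K)$, and $P(D\ne0)=\eta$. Finally, $E\dot h(t,D)=\eta(\phi_0+\gamma_\nu\phi_1)(K(t-t_\nu))$ by the definitions of $\phi_0$ and $\phi_1$.

(ii) Let $1+F(D,\xi)$ be the density of the clock given $D$, relative to its law given $D=0$. For finite $\xi$ it equals $\{1+\dot h(\xi,D)/\psi(u_0)\}e^{-\int\dot h}$, with the integral taken up to $\xi$. For $\xi=\infty$ it equals $e^{-\int\dot h}$, with the integral taken over the part of the episode in $[0,1]$. Hence, for small $k\omega$,

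$$|F|\le1/6,\qquad|F(D,\infty)|\lesssim1/K,\qquad F(0,\xi)=0 .$$

Put $\bar F(\xi)=\int F(D,\xi)\{1+\gamma_\nu\chi_{S_\nu}(D)\}\,dQ(D)$, so that $|\bar F(\xi)|\le\eta\sup_D|F(D,\xi)|$. The joint density relative to $Q\otimes\mu_\nu$ is $(1+\gamma_\nu\chi_{S_\nu})(1+F)/(1+\bar F)$. This is (2.11) with

$$\zeta_\nu=(1+\gamma_\nu\chi_{S_\nu})\,\frac{F-\bar F}{1+\bar F}.$$

Since $|\gamma_\nu|\le1/4$, we obtain $|\zeta_\nu|\le1/2$. The two integrals of $\zeta_\nu$ vanish because the marginal laws are $(1+\gamma_\nu\chi_{S_\nu})Q$ and $\mu_\nu$. Lastly, $\mu_\nu(\xi<\infty)\le\psi(b)/K$, and so

$$\int\zeta_\nu^2\,d(Q\otimes\mu_\nu)\lesssim\eta\{\mu_\nu(\xi<\infty)+K^{-2}\}\lesssim\eta/K .\qquad∎$$
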